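# Strong approximation of Langevin diffusions without the one-sided Lipschitz condition: a polynomial counterexample and a sharp threshold in dimension at least six

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strong approximation, on a fixed time interval, of SDEs with nondegenerate additive noise and a dissipative, polynomially Lipschitz drift $-h$ that need not be one-sided Lipschitz. For every $d\ge6$ we construct a polynomial potential on $\mathbb R^d$ whose Gibbs measure satisfies a logarithmic Sobolev inequality, but whose Langevin diffusion cannot be approximated in mean at any polynomial rate. The bound covers all methods that use adaptively placed evaluations of the Brownian motion and of its iterated time integrals, together with linear functionals fixed in advance.

We then locate the threshold for this behaviour. Suppose that $h(x)\cdot x$ grows at least like $|x|^r$, $r\ge2$, and that the one-sided Lipschitz constant grows at most like $|x|^m$. The tamed randomized scheme tRLMC has order one if $m<2r-2$ and some positive order if $m=2r-2$. If $m>2r-2$, its error after $n$ steps is $O(\exp(-c(\log n)^{r/(m+2-r)}))$. The same holds for the tamed Euler scheme kTULA if the Jacobian of $h$ is polynomially Lipschitz. For $d\ge6$, no method of the above kind improves the last two statements beyond the value of $c$, even for gradient drifts with a logarithmic Sobolev inequality.

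## 1. Introduction

Drifts of super-linear growth are common in sampling and optimization, where they arise from products of parameters and from high-order regularization. We consider

$$dX_t=-h(X_t)\,dt+\sqrt2\,dW_t,\qquad t\in[0,T],\tag{SDE}$$

where $W$ is a Brownian motion in $\mathbb R^d$, $X_0$ is deterministic and $h$ is locally Lipschitz. The main example is the Langevin equation

$$dX_t=-\nabla u(X_t)\,dt+\sqrt2\,dW_t,\tag{LSDE}$$

with invariant measure $\pi\propto e^{-u}$. We set the inverse temperature to one, which amounts to a change of time scale.

Euler's method can diverge for such equations [15]. Taming the drift restores stability [16, 24] and leads to practical sampling algorithms [6, 20]. Lytras and Ntousis [19] recently gave KL and total variation estimates for two tamed schemes, kTULA and tRLMC. They use shifted composition [1], which turns a comparison of solutions driven by the same Brownian motion into a comparison of laws. The solutions are kept together by the one-sided Lipschitz condition

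$$(h(x)-h(y))\cdot(x-y)\ge-K|x-y|^2.\tag{OSL}$$

The same condition underlies most strong convergence rates for tamed schemes. For a potential it is a uniform lower bound on the Hessian, and this is restrictive. It fails for $u(x)=x_1^2x_2^2+|x|^2$. It also fails for the neural network objective used in the experiments of [19] (see Remark 1). This leads to the following question:

> *Do nondegenerate noise, dissipativity and a polynomial gradient drift guarantee a polynomial rate of strong convergence? If not, how much of (OSL) is needed, and what rate remains beyond that point?*

**Convergence beyond monotonicity.** There is reason to hope for a positive answer. With nondegenerate noise, Euler's method has every strong order below $1/2$ for drifts that are only bounded and measurable [9]. For unbounded drifts, Hutzenthaler and Jentzen [14] obtain rates when the local one-sided Lipschitz constant is dominated by quantities with exponential moments. Their examples include Langevin equations under conditions on the Hessian.

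**Slow convergence.** Hairer, Hutzenthaler and Jentzen [12] found an SDE with smooth bounded coefficients for which Euler's method has no polynomial rate. Jentzen, Müller-Gronbach and Yaroslavtseva [17] gave examples for which this holds for all methods based on finitely many values of $W$; see also [10, 21, 26] and the survey [22]. These examples have degenerate noise and non-polynomial coefficients. They do not decide the question for the equations used in sampling.

**Our contributions.** Throughout, $h$ is dissipative and polynomially Lipschitz. The lower bounds hold for $d\ge6$ and for the methods of Definition 1.

(i) **A polynomial Langevin diffusion with no polynomial rate.** For every $\gamma_0>0$ there is a polynomial $u$ such that $\pi$ satisfies a logarithmic Sobolev inequality and, for large $n$, every method of cost $n$ has mean error at least $\exp(-(\log n)^{\gamma_0})$; see Theorem 1.

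(ii) **The sharp replacement for (OSL).** Let $r$ be the order of dissipativity and $m$ the growth exponent of the one-sided Lipschitz constant. The strong order is one for $m<2r-2$. It is positive, but can be arbitrarily small, for $m=2r-2$. Polynomial rates can fail for every $m>2r-2$; see Theorems 2 and 3.

(iii) **The optimal rate beyond the threshold.** For $m>2r-2$, the slowest rate that occurs is $\exp(-\Theta((\log n)^\gamma))$ with $\gamma=r/(m+2-r)$. It is attained by tRLMC, and by kTULA when the Jacobian is polynomially Lipschitz; see Corollary 1.

**Organization of the paper.** Section 2 gives the assumptions and the class of methods. Section 3 states the results and compares them with earlier work. Section 4 constructs the potentials and derives the lower bounds from three estimates. Appendices A–C contain the remaining proofs.

## 2. Preliminaries and Blanket Assumptions

### 2.1. Notation

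We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or tensor, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. We set $\langle x\rangle=(1+|x|^2)^{1/2}$. The filtration of $W$ is $(\mathcal F_t)$. Positive constants $c,C$ may change from line to line. They never depend on $n$ or on the radius $R$ introduced in Section 4.

### 2.2. Assumptions on the drift

**(A1) Polynomial Lipschitz continuity.** For some $L>0$ and $\ell\ge0$,
$$|h(x)-h(y)|\le L(1+|x|+|y|)^\ell|x-y|.$$

**(A2) Dissipativity of order $r\ge2$.** For some $a,b>0$,
$$h(x)\cdot x\ge a|x|^r-b.$$

**(A3) One-sided Lipschitz continuity of order $m\ge0$.** For some $K>0$,
$$(h(x)-h(y))\cdot(x-y)\ge-K(1+|x|+|y|)^m|x-y|^2.$$

**(A4) Polynomial Jacobian Lipschitz continuity.** The map $h$ is $C^1$, and its Jacobian satisfies a bound of the form (A1) with some exponent.

Under (A1) and (A2), (SDE) has a unique global solution. Since (A1) implies (A3) with $m=\ell$, Assumption (A3) only serves to name the exponent. The setting of [19] corresponds to $r=2$ and $m=0$. We need (A4) only for kTULA.

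When $h=\nabla u$, we say that $\pi$ satisfies a logarithmic Sobolev inequality if

$$\int f^2\log f^2\,d\pi\le C\int|\nabla f|^2d\pi\quad\text{for all }f\in C_c^\infty\text{ with }\int f^2d\pi=1.\tag{LSI}$$

### 2.3. Approximation methods

**Definition 1.** A *method of cost $n$* knows $h$, $X_0$ and $T$, and may use randomness independent of $W$. It receives the following information about $W$.

(a) It is given $n$ Wiener integrals $\int_0^Tf_i(t)\cdot dW_t$, where $f_1,\dots,f_n\in L^2([0,T];\mathbb R^d)$ are deterministic.

(b) It queries times in $[0,T]$ one after another. A query at $t$ returns $\int_0^ts^j\,dW_s$ for $j=0,\dots,n$, or equivalently $W_t$ and its first $n$ iterated time integrals. The expected number of queries is at most $n$.

The query times, the decision to stop and the output $\widehat X$ are arbitrary measurable functions of what has been seen. We set

$$\operatorname{err}_p(n)=\inf\{\|X_T-\widehat X\|_p:\ \widehat X\text{ is the output of a method of cost }n\}.$$

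This class contains adaptive and randomized schemes, higher-order schemes that use time integrals of $W$, such as [25], and methods based on truncated series expansions of $W$. Computation and evaluations of $h$ are free.

## 3. Tamed schemes and main results

### 3.1. Tamed discretizations

Let $\lambda=T/n\le1$ and $t_j=j\lambda$. With $\ell$ from (A1) and $a$ from (A2), the tamed drift of [19, 20] is

$$h_\lambda(x)=ax+\frac{h(x)-ax}{(1+\lambda|x|^{2(\ell+1)})^{1/2}}.$$

Starting from $Y_0=X_0$, set

$$\begin{aligned}Y_j^\tau&=Y_j-\tau_j\lambda h_\lambda(Y_j)+\sqrt2\,(W_{t_j+\tau_j\lambda}-W_{t_j}),\\ Y_{j+1}&=Y_j-\lambda h_\lambda(Y_j^\tau)+\sqrt2\,(W_{t_{j+1}}-W_{t_j}).\end{aligned}$$

The choice $\tau_j=0$ gives **kTULA**. Taking the $\tau_j$ i.i.d. uniform on $(0,1)$ and independent of $W$ gives **tRLMC**. Both are methods of cost $2n$.

### 3.2. A polynomial potential with no polynomial rate

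**Theorem 1 (Polynomial counterexample).** *Let $d\ge6$ and $\gamma_0\in(0,1)$. There is a polynomial $u$ on $\mathbb R^d$ such that $\nabla u$ satisfies (A1), (A4) and (A2) with $r=4$, the measure $\pi$ satisfies (LSI), and the following holds. For every $T>0$ and $X_0\in\mathbb R^d$,*

$$\operatorname{err}_1(n)\ge\exp\bigl(-(\log n)^{\gamma_0}\bigr)\quad\text{for all sufficiently large }n.$$

*In particular, $n^\alpha\operatorname{err}_1(n)\to\infty$ for every $\alpha>0$.*

This potential satisfies every assumption of [19] except (OSL).

### 3.3. The threshold and the optimal rate

For $m\ge2r-2$, define

$$\gamma=\frac r{m+2-r}\in(0,1].$$

Thus $\gamma=1$ exactly when $m=2r-2$.

**Theorem 2 (Upper bounds for tamed schemes).** *Let $d\ge1$, $p\ge1$, and assume (A1)–(A3). Let $(Y_j)$ be tRLMC, or let it be kTULA and assume also (A4). There are $c,C>0$, independent of $n$, such that*

$$\Bigl\|\max_{j\le n}|X_{t_j}-Y_j|\Bigr\|_p\le\begin{cases}Cn^{-1},&m<2r-2,\\ Cn^{-c},&m=2r-2,\\ C\exp(-c(\log n)^\gamma),&m>2r-2.\end{cases}$$

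**Theorem 3 (Matching lower bounds).** *Let $d\ge6$, $r\ge2$, $m\ge2r-2$ and $T>0$. In each case below there is a smooth potential $u$ such that $\nabla u$ satisfies (A1)–(A4) with $\ell=m$, the measure $\pi$ satisfies (LSI), and the stated bound holds for every $X_0$ and all sufficiently large $n$.*

*(i) If $m=2r-2$ and $\alpha>0$ is given, then $\operatorname{err}_1(n)\ge n^{-\alpha}$.*

*(ii) If $m>2r-2$, then $\operatorname{err}_1(n)\ge\exp(-C(\log n)^\gamma)$.*

The two theorems together give the following statement.

**Corollary 1 (Optimality of taming).** *Let $d\ge6$, $r\ge2$, $m>2r-2$ and $p\ge1$. For every drift satisfying (A1)–(A3), we have $\operatorname{err}_p(n)\le C\exp(-c(\log n)^\gamma)$. For the potential of Theorem 3(ii), the minimal error and the errors of kTULA and tRLMC are all of the form $\exp(-\Theta((\log n)^\gamma))$.*

### 3.4. Implications for sampling

**Remark 1 (The network objective of [19]).** That objective is a squared loss for the network $\sum_iw_i\sigma(c_i\cdot z+b_i)$, plus a multiple of $\sum_i(w_i^6+b_i^6)$. Here $\sigma$ is the sigmoid linear unit. Suppose there are at least two neurons. Fix large $b_1,b_2$, put $w_2=0$ and let $w_1\to\infty$. In the $(w_2,b_2)$ block of the Hessian, the diagonal stays bounded while the off-diagonal entry diverges. Hence (OSL) fails.

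On the other hand, the gradient and Hessian of the loss grow at most cubically. So (A1)–(A4) hold with $r=6$ and $m=3$. By Theorem 2, both schemes have strong order one when run with full gradients.

**Remark 2 (The laws still converge at a polynomial rate).** Under (A1) and (A2) alone, kTULA satisfies $\mathrm{KL}(\operatorname{Law}Y_n\,\|\,\operatorname{Law}X_T)\le C/n$. This is the usual Girsanov estimate, as in [6]; see the end of Appendix A. For the potential of Theorem 1, the law of $X_T$ is therefore approximated at a polynomial rate, while the random variable $X_T$ is not.

The standard analysis of multilevel Monte Carlo [11] requires geometric decay of the level variances. This can fail for every choice of levels.

**Corollary 2 (Multilevel estimators).** *Take $u$ from Theorem 1. Let $\widehat X_j$ be methods of cost $2^j$, driven by the same $W$, that converge to $X_T$ in $L^2$. Then there is no $\alpha>0$ with $\operatorname{tr}\operatorname{Cov}(\widehat X_{j+1}-\widehat X_j)=O(4^{-\alpha j})$.*

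*Proof.* Otherwise, summing the centred differences shows that the method $\widehat X_j-\mathbb E\widehat X_j+\mathbb EX_T$ has error $O(2^{-\alpha j})$. This contradicts Theorem 1. ∎

### 3.5. Comparison with related literature

*Comparison of lower bounds.* The closest result is that of Müller-Gronbach and Yaroslavtseva [21]. They construct an SDE in $\mathbb R^7$ with scalar noise, whose coefficients have linearly growing derivatives, for which non-adaptive methods have no polynomial rate. An adaptive method recovers order one for their equation. The lower bounds for adaptive methods in [26] concern coefficients whose derivatives grow faster than any polynomial. To our knowledge, Theorem 1 is the first such example with nondegenerate additive noise, and the first with a polynomial gradient drift.

*Comparison of upper bounds.* Theorem 2 uses the exponential integrability argument of [14]. Its first case is known in essence, since rates under conditions of this type are proved for other tamed schemes in [14] and, with order one, in [8]. Theorem 3 shows that the growth restriction in that argument cannot be relaxed on the scale of exponents $(r,m)$.

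*Scope.* Our lower bounds are asymptotic in $n$, and we do not optimize the degree of the polynomial. They do not cover $d\le5$, nonlinear information such as Lévy areas, or general linear functionals chosen adaptively.

## 4. Proof outline and technical innovations

We build a five-dimensional well in which nearby solutions driven by the same noise move apart. A sixth coordinate $z$ controls the width of the well. At $z\approx R$, the separation grows at a rate of order $R^m$.

Reaching $z\approx R$ and staying there for a time of order $R^{2-r}$ has probability at least $e^{-CR^r}$. During that time, perturbations grow by a factor $\exp(cR^{m+2-r})$. A method of cost $n$ misses a perturbation of size $n^{-C}$. Choosing $R^{m+2-r}\asymp\log n$ gives the exponent $\gamma$.

Two ideas come from [17, 21]: a rare large value of one coordinate controls the sensitivity of the others, and an unobserved part of the noise is reflected. The work here is to produce that sensitivity in a reversible equation with noise in every direction, and to keep it while the width of the well fluctuates.

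### 4.1. An unstable well

Let $\mathcal K\subset\mathbb R^5$ consist of the five coordinate vectors, with weights $c_k=\sqrt2$, and the sixteen vectors $(1,\pm1,\pm1,\pm1,\pm1)/\sqrt5$, with weights $c_k=5/4$. The average of $(v_1\pm v_2\pm\dots\pm v_5)^4$ over the signs is $3|v|^4-2\sum_iv_i^4$. Therefore

$$\sum_{k\in\mathcal K}c_k^2(k\cdot v)^2=7|v|^2,\qquad\sum_{k\in\mathcal K}c_k^2(k\cdot v)^4=3|v|^4.\tag{1}$$

Set $\varphi(y)=\sum_kc_k\cos(k\cdot y)$, so that $\Delta\varphi=-\varphi$. For even $N\ge4$, let $\varphi_N$ be its Taylor polynomial of order $N-1$ at the origin. The well $U$ is one of

$$U^{\rm sm}(y)=\frac{\varepsilon^3}2|y|^2+\varepsilon\varphi(y),\qquad U^{\rm pol}(y)=\frac{\varepsilon^3}2|y|^2+\frac{|y|^N}{N!}+\varepsilon\varphi_N(y).$$

The instability comes from the inequality $7>2\cdot3$ between the constants in (1). This is a finite-frequency version of the fact that potential isotropic Brownian flows have a positive Lyapunov exponent in dimension at least five, due to Le Jan [18] and Baxendale and Harris [4].

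We compare two solutions through a vector $w=(v,s)\in\mathbb R^5\times\mathbb R$. Here $v$ is the difference of their positions in the well, and $\varepsilon s$ is, to first order, the relative difference of the widths they see. The linearized dynamics has generator

$$\mathcal G=\sum_{i=1}^5(\partial_{y_i}+\varepsilon s\,\partial_{v_i})^2-\nabla U\cdot\nabla_y-(\nabla^2U\,v+2\varepsilon s\nabla U)\cdot\nabla_v.$$

Write $\Gamma f=|\nabla_yf+\varepsilon s\nabla_vf|^2$.

**Proposition 1 (Instability).** *For $\varepsilon\in(0,1/2]$ small enough, and then $N$ large enough, both wells have the following property. There are $\theta\in(0,1]$, $c_0>0$ and a smooth function $\rho$ on $\mathbb R^5\times(\mathbb R^6\setminus\{0\})$ such that*

$$\mathcal G\rho-\theta\,\Gamma\rho\ge2c_0,\tag{2}$$

$$\bigl|\rho-\log|w|\bigr|\le C\langle y\rangle^C,\qquad\|\nabla_y^i\nabla_w^j\rho\|\le C\langle y\rangle^C|w|^{-j}\quad(1\le i+j\le2).\tag{3}$$

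We fix such $\varepsilon$ and $N$. The derivatives of $U$ grow polynomially, and inspection of the leading term gives

$$y\cdot\nabla U(y)\ge c\,(|y|^2+|U(y)|)-C.\tag{4}$$

### 4.2. The potential

Fix $r\ge2$, $m\ge2r-2$ and $\omega\ge1$, and note that $m\ge r$. For $(x,z)\in\mathbb R^5\times\mathbb R$, define

$$u(x,z)=U(g(z)x)+\langle x\rangle^r+V(z),\qquad g(z)=\omega\langle z\rangle^{m/2}.\tag{5}$$

Here $V(z)=\langle z\rangle^r$ if $r>2$, and $V(z)=\langle z\rangle^2+\langle z\rangle^{3/2}$ if $r=2$. The extra term keeps $V'''$ from vanishing for large $z$.

**Lemma 1 (Structural properties).** *The drift $\nabla u$ satisfies (A1), (A2) and (A4), and $\pi$ satisfies (LSI). If $U=U^{\rm sm}$, then (A1) holds with $\ell=m$, and hence so does (A3). If $U=U^{\rm pol}$, $r=4$ and $m\in4\mathbb N$, then $u$ is a polynomial.*

### 4.3. Three estimates

Let $X_t=(x_t,z_t)$ solve (LSDE) for the potential (5). Put $y_t=g(z_t)x_t$, and write $W=(W',B)$, where $B$ is the sixth coordinate. For a small constant $\eta\in(0,1)$, fixed in Appendix C.1, define

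$$\mathcal D_R=\{(y,z):|y|<R^\eta,\ |z-R|<1\},\qquad S=\tfrac T4R^{2-r},$$

$$E_R=\{(y_t,z_t)\in\mathcal D_R\text{ for all }t\in[T-S,T]\}.$$

The next three lemmas hold for all sufficiently large $R$. From here on, except in Appendix A, $t_0$ and $t_1$ denote the endpoints of an interval and not grid points.

**Lemma 2 (Excursion).** *We have $\mathbb P(E_R)\ge\exp(-C_1R^r)$, where $C_1$ depends only on $r$ and $T$.*

Let $I=[t_0,t_1]$, and let $\psi$ be a unit vector in $L^2(I)$, extended by zero. Reflecting one Gaussian coordinate of $W$ gives another Brownian motion,

$$\widetilde W=(W',\widetilde B),\qquad\widetilde B_t=B_t-2\xi\int_0^t\psi(t')\,dt',\qquad\xi=\int_I\psi\,dB.\tag{6}$$

**Lemma 3 (Initial separation).** *Let $n\ge e^R$, and let $I\subset[T-S,T]$ have length $n^{-60}$. Suppose that, on $I$, $\psi$ is a polynomial of degree at most $2n+1$ orthogonal to the affine functions. Let $\widetilde X=(\tilde x,\tilde z)$ be the solution started at $X_0$ and driven by $\widetilde W$. Then*

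$$\mathbb P\bigl(E_R,\ |z_{t_1}-\tilde z_{t_1}|<n^{-180}\bigr)\le1/n.$$

**Lemma 4 (Amplification).** *Let $t_1\in[T-S,T-S/2]$. Let $\widetilde X$ solve (LSDE) on $[t_1,T]$, driven by $W$, from an $\mathcal F_{t_1}$-measurable point. Put $c_1=\theta c_0T/16$. Then, for all $\delta_1,\delta_2\in(0,1)$,*

$$\mathbb P\bigl(E_R,\ |z_{t_1}-\tilde z_{t_1}|\ge\delta_1,\ |X_T-\widetilde X_T|\le\delta_2\bigr)\le e^{5R}\delta_2^\theta\Bigl(1+\delta_1^{-\theta}e^{-c_1\omega^2R^{m+2-r}}\Bigr).$$

### 4.4. The lower bound

**Theorem 4 (Lower bound for the potential (5)).** *There is a constant $C_*$, independent of $\omega$ and $X_0$, with the following property. If $\gamma<1$, or if $\gamma=1$ and $\omega^2>C_*$, then*

$$\operatorname{err}_1(n)\ge\exp\bigl(-C_*(\omega^{-2}\log n)^\gamma\bigr)\quad\text{for all sufficiently large }n.$$

*Proof.* Define $R$ by $c_1\omega^2R^{m+2-r}=180\log n$. Since $m+2-r\ge2$, we have $n\ge e^R$ for large $n$. Put

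$$C_2=\frac{C_1+1}\theta,\qquad C_*=(C_1+C_2+1)\Bigl(\frac{180}{c_1}\Bigr)^\gamma.$$

Under either hypothesis, $2/n\le\frac14e^{-C_1R^r}$ for large $n$.

Fix a method of cost $n$. For large $n$, the interval $[T-S,T-S/2]$ contains $n^2$ disjoint intervals of length $n^{-60}$. The expected number of queries is at most $n$. So one of these intervals, say $I$, contains a query with probability at most $1/n$.

The polynomials of degree at most $2n+1$ on $I$ form a space of dimension $2n+2$. Choose a unit vector $\psi$ in this space that is orthogonal to $1,t,\dots,t^n$ and to the sixth components of $f_1,\dots,f_n$. Then $W$ and $\widetilde W$ give the same Wiener integrals, and the same answer to every query outside $I$.

Run the method on $W$ and on $\widetilde W$ with the same auxiliary randomness. If the first run makes no query in $I$, the two runs coincide and have the same output.

Since $\widetilde W=W$ after $t_1$ and $\widetilde X_{t_1}$ is $\mathcal F_{t_1}$-measurable, Lemma 4 applies. Take $\delta_1=n^{-180}$ and $\delta_2=e^{-C_2R^r}$. Its right-hand side is then at most

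$$2e^{5R}e^{-(C_1+1)R^r}\le\tfrac14e^{-C_1R^r}.$$

Together with Lemmas 2 and 3, this gives

$$\mathbb P\bigl(\text{the outputs agree and }|X_T-\widetilde X_T|>\delta_2\bigr)\ge\tfrac34e^{-C_1R^r}-\tfrac2n\ge\tfrac12e^{-C_1R^r}.$$

On this event, the errors of the two runs add up to more than $\delta_2$. The two errors have the same law. Hence

$$\mathbb E|X_T-\widehat X|\ge\tfrac14e^{-(C_1+C_2)R^r}\ge e^{-(C_1+C_2+1)R^r},$$

which is the claim. ∎

*Proof of Theorems 1 and 3.* First let $d=6$. For Theorem 1, take $U=U^{\rm pol}$, $r=4$, $\omega=1$ and $m\in4\mathbb N$ with $4/(m-2)<\gamma_0$. For Theorem 3, take $U=U^{\rm sm}$, with $\omega=1$ in case (ii) and $\omega^2>\max(1,C_*,C_*/\alpha)$ in case (i). The claims follow from Lemma 1 and Theorem 4.

For $d>6$, add to $u$ the term $\langle x'\rangle^r$ in the remaining coordinates $x'$. This preserves (A1)–(A4). The new term is strongly convex, so (LSI) follows by tensorization. The first six coordinates of $X$ solve the same equation as before, and the proof of Theorem 4 applies to them without change. ∎

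## Appendix A. Drift Properties, Moment Estimates and Upper Bounds

In this appendix we assume (A1) and (A2). We write $\mathbb E_j$ for conditional expectation given $\mathcal F_{t_j}$ and $\tau_0,\dots,\tau_{j-1}$.

### A.1. Moment bounds

**Lemma 5.** *For both schemes and every $p\ge1$, we have $\max_{j\le n}\|Y_j\|_p\le C$.*

*Proof.* Let $D_\lambda$ be the denominator in the definition of $h_\lambda$. Then

$$D_\lambda\ge\max\bigl(1,\,c\sqrt\lambda\langle x\rangle^{\ell+1}\bigr),\qquad|\nabla D_\lambda|\le(\ell+1)D_\lambda,\qquad1-D_\lambda^{-1}\le\lambda|x|^{2\ell+2}.$$

Also $|h(x)-ax|\le C\langle x\rangle^{\ell+1}$ and $(h(x)-ax)\cdot x\ge-(a+b)$. It follows that $h_\lambda$ is Lipschitz with constant $C\lambda^{-1/2}$, and that

$$h_\lambda(x)\cdot x\ge-C,\qquad|h_\lambda(x)|\le a|x|+C\lambda^{-1/2},\qquad|h(x)-h_\lambda(x)|\le C\lambda\langle x\rangle^{3\ell+3}.\tag{7}$$

Consequently $\mathbb E_j|h_\lambda(Y_j^\tau)-h_\lambda(Y_j)|^q\le C\langle Y_j\rangle^q$ for every $q\ge1$. The increment $\Delta_j=Y_{j+1}-Y_j$ therefore satisfies

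$$\mathbb E_j|\Delta_j|^q\le C\lambda^{q/2}\langle Y_j\rangle^q,\qquad Y_j\cdot\mathbb E_j\Delta_j\le C\lambda\langle Y_j\rangle^2.$$

For an integer $q\ge1$, Taylor's formula gives

$$\langle Y_{j+1}\rangle^{2q}\le\langle Y_j\rangle^{2q}+2q\langle Y_j\rangle^{2q-2}\,Y_j\cdot\Delta_j+C\bigl(\langle Y_j\rangle^{2q-2}|\Delta_j|^2+|\Delta_j|^{2q}\bigr).$$

Thus $\mathbb E_j\langle Y_{j+1}\rangle^{2q}\le(1+C\lambda)\langle Y_j\rangle^{2q}$. Iterating proves the claim. ∎

**Lemma 6.** *The random variable*

$$\Lambda=\sup_{t\le T}\langle X_t\rangle^r+\int_0^T\langle X_t\rangle^{2r-2}dt$$

*satisfies $\mathbb P(\Lambda>M)\le Ce^{-cM}$ for all $M>0$.*

*Proof.* Let $\Phi$ be a small positive multiple of $\langle x\rangle^r$. By (A2),

$$\Delta\Phi-h\cdot\nabla\Phi+|\nabla\Phi|^2\le C-c\langle x\rangle^{2r-2}.$$

By Itô's formula, $\exp\bigl(\Phi(X_t)+c\int_0^t\langle X_s\rangle^{2r-2}ds-Ct\bigr)$ is a nonnegative local supermartingale. The maximal inequality gives the claim. ∎

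### A.2. The residual of the schemes

For $t\in[t_j,t_{j+1})$, let $\bar Y_t=Y_j-(t-t_j)h_\lambda(Y_j)+\sqrt2(W_t-W_{t_j})$, and let $\bar Y_T=Y_n$. Define

$$Z_t=X_0-\int_0^th(\bar Y_s)\,ds+\sqrt2\,W_t,\qquad Q_t=\bar Y_t-Z_t.$$

**Lemma 7.** *For tRLMC, and for kTULA under (A4), we have for every $p\ge2$*

$$\bigl\|\max_{j\le n}|Q_{t_j}|\bigr\|_p+\sup_{t\le T}\|Q_t\|_p\le C\lambda.$$

*Proof.* By Lemma 5 and (7), both $\bar Y_s-Y_j$ and $Y_j^\tau-Y_j$ are $O(\sqrt\lambda)$ in every $L^p$, for $s\in[t_j,t_{j+1})$. Using (A1) and (7) again,

$$\|h(\bar Y_s)-h_\lambda(Y_j)\|_p+\|h(\bar Y_s)-h_\lambda(Y_j^\tau)\|_p\le C\sqrt\lambda.\tag{8}$$

So the increments

$$q_j=Q_{t_{j+1}}-Q_{t_j}=\int_{t_j}^{t_{j+1}}h(\bar Y_s)\,ds-\lambda h_\lambda(Y_j^\tau)$$

satisfy $\|q_j\|_p\le C\lambda^{3/2}$. The same bound holds for $Q_t-Q_{t_j}$ within a step.

Moreover, $\|\mathbb E_jq_j\|_p\le C\lambda^2$. For tRLMC this follows from (7), because averaging over $\tau_j$ gives $\mathbb E_jq_j=\int_{t_j}^{t_{j+1}}\mathbb E_j(h-h_\lambda)(\bar Y_s)\,ds$. For kTULA, expand $h(\bar Y_s)$ to first order at $Y_j$. The linear term has conditional mean $O(\lambda)$, the remainder is $O(\lambda)$ by (A4), and the taming error is $O(\lambda)$ by (7), all in $L^p$.

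Burkholder's inequality now gives $\|\max_j|Q_{t_j}|\|_p\le C(\sqrt n\,\lambda^{3/2}+n\lambda^2)\le C\lambda$. ∎

### A.3. Proof of Theorem 2

Set

$$e^*=\sup_{t\le T}|X_t-Z_t|,\qquad\Theta=\int_0^T|h(\bar Y_t)-h(Z_t)|\,dt,\qquad J=K\int_0^T(2+2|X_t|)^m\,dt.$$

By (A1) and Lemmas 5–7, $\|\Theta\|_q\le C\lambda$ and $\|e^*\|_q\le C$ for every $q\ge1$.

The difference $X-Z$ is absolutely continuous. As long as $|X_t-Z_t|\le1$, Assumption (A3) gives, for almost every $t$,

$$\frac d{dt}|X_t-Z_t|\le K(2+2|X_t|)^m|X_t-Z_t|+|h(\bar Y_t)-h(Z_t)|.$$

By Grönwall's lemma, $1\wedge e^*\le\Theta e^J$. Since $e^*\le(1\wedge e^*)(1+e^*)$, we obtain

$$\Bigl\|\max_j|X_{t_j}-Y_j|\Bigr\|_p\le C\lambda+C\,\|1\wedge\Theta e^J\|_{2p}.$$

If $m<2r-2$, then $J\le\delta\Lambda+C_\delta$ for every $\delta>0$. By Lemma 6, $e^J$ has all moments, so the right-hand side is $O(\lambda)$.

If $m\ge2r-2$, then $J\le C\Lambda^{1+(m-2r+2)/r}=C\Lambda^{1/\gamma}$. Therefore

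$$\|1\wedge\Theta e^J\|_{2p}\le\sqrt n\,\|\Theta\|_{2p}+\mathbb P\bigl(J>\tfrac12\log n\bigr)^{1/(2p)}\le Cn^{-1/2}+Ce^{-c(\log n)^\gamma}.$$

This proves the other two cases. ∎

For Remark 2, note that under kTULA the process $\bar Y$ is a continuous Itô process. Girsanov's theorem bounds the KL divergence by $\frac14\sum_j\int_{t_j}^{t_{j+1}}\mathbb E|h(\bar Y_s)-h_\lambda(Y_j)|^2ds$. This is $O(\lambda)$ by (8), whose proof did not use (A4).

## Appendix B. Properties of the Potentials

### B.1. Proof of Proposition 1

We use the perturbed test function method [23]. In Steps 1–4, the constants $C$, $C'$ and $A$ do not depend on $\varepsilon$ or $N$. Put

$$\Psi=U-\varepsilon\varphi,\qquad G=|\nabla\Psi|,\qquad H=\varepsilon^2+G^2,\qquad D=\|\nabla^2\Psi\|+\|\nabla^3\Psi\|.$$

**Step 1: the confining part varies slowly.** We claim that, for small $\varepsilon$ and $N\ge N(\varepsilon)$,

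$$D\le C\bigl(\varepsilon^3+G\,\mathbf 1_{\{G\ge1/\varepsilon\}}\bigr),\quad\text{and hence}\quad D\le C\min(\varepsilon H,\sqrt H).\tag{9}$$

For $U^{\rm sm}$ we have $D=\varepsilon^3$. For $U^{\rm pol}$, write $P_j=|y|^j/j!$, so that

$$\Psi=\tfrac12\varepsilon^3|y|^2+P_N+\varepsilon(\varphi_N-\varphi).$$

Direct differentiation and Taylor's theorem for the cosine give $\|\nabla^jP_N\|+\|\nabla^j(\varphi_N-\varphi)\|\le CP_{N-j}$ for $1\le j\le3$. Taking the radial derivative of $\Psi$ in the first bound below, we find for small $\varepsilon$

$$G\ge\varepsilon^3|y|+\tfrac12P_{N-1},\qquad D\le\varepsilon^3+C(P_{N-2}+P_{N-3}).$$

If $|y|\le N/10$, then $P_{N-2}+P_{N-3}\le\varepsilon^3$ for large $N$, because $j!\ge(j/e)^j$. If $|y|>N/10$, then $P_{N-2}+P_{N-3}\le110P_{N-1}\le220G$, and $G\ge\varepsilon^3N/10\ge1/\varepsilon$ for large $N$. This proves (9).

**Step 2: the oscillating part expands.** Decompose $\mathcal G=\Delta_y+\varepsilon\mathcal G_1+\varepsilon^2\mathcal G_2-\mathcal G_\Psi$, where

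$$\begin{aligned}\mathcal G_1&=2s\,\nabla_y\cdot\nabla_v-\nabla\varphi\cdot\nabla_y-(\nabla^2\varphi\,v)\cdot\nabla_v,\\ \mathcal G_2&=s^2\Delta_v-2s\,\nabla\varphi\cdot\nabla_v,\\ \mathcal G_\Psi&=\nabla\Psi\cdot\nabla_y+(\nabla^2\Psi\,v+2\varepsilon s\nabla\Psi)\cdot\nabla_v.\end{aligned}$$

Let $\mathcal T$ be the space of real finite sums $\sum_\nu e^{i\nu\cdot y}f_\nu(w)$, where each $f_\nu$ is smooth on $\mathbb R^6\setminus\{0\}$ and homogeneous of degree zero. We call $f_0$ the mean. Functions in $\mathcal T$ are bounded, and $\mathcal G_1,\mathcal G_2$ map $\mathcal T$ into itself. The operator $\Delta_y$ is invertible on the functions in $\mathcal T$ with mean zero.

Define

$$\rho_0=\log|w|,\qquad q_k=\frac{(k\cdot v)^2}{|w|^2},\qquad\rho_1=\sum_kc_k\cos(k\cdot y)\,q_k.$$

Then $\mathcal G_1\rho_0=\rho_1=-\Delta_y\rho_1$.

Next we compute the mean $\mathsf M$ of $\mathcal G_1\rho_1+\mathcal G_2\rho_0\in\mathcal T$. Put $\sigma=|v|^2/|w|^2\in[0,1]$. No two vectors of $\mathcal K$ are parallel, so in the double sums only the diagonal terms contribute.

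- The terms $2s\,\nabla_y\cdot\nabla_v\rho_1$ and $2s\,\nabla\varphi\cdot\nabla_v\rho_0$ have mean zero.
- The term $-\nabla\varphi\cdot\nabla_y\rho_1$ has mean $-\frac12\sum_kc_k^2q_k$.
- The term $-(\nabla^2\varphi\,v)\cdot\nabla_v\rho_1$ has mean $\frac12\sum_kc_k^2(k\cdot v)\,k\cdot\nabla_vq_k=\sum_kc_k^2(q_k-q_k^2)$.
- Finally, $s^2\Delta_v\rho_0=(1-\sigma)(5-2\sigma)$.

By (1),

$$\mathsf M=\tfrac72\sigma-3\sigma^2+(1-\sigma)(5-2\sigma)=5-\tfrac72\sigma-\sigma^2\ge\tfrac12.$$

Choose $\rho_2\in\mathcal T$ with $\Delta_y\rho_2+\mathcal G_1\rho_1+\mathcal G_2\rho_0=\mathsf M$, and set $\chi=\rho_0+\varepsilon\rho_1+\varepsilon^2\rho_2$. Then

$$(\Delta_y+\varepsilon\mathcal G_1+\varepsilon^2\mathcal G_2)\chi=\varepsilon^2\mathsf M+\varepsilon^3(\mathcal G_1\rho_2+\mathcal G_2\rho_1)+\varepsilon^4\mathcal G_2\rho_2\ge\tfrac12\varepsilon^2-C\varepsilon^3.$$

Since $|\nabla_y\chi|\le C\varepsilon$ and $|\nabla_v\chi|\le C/|w|$, we have $|\mathcal G_\Psi\chi|\le C'\varepsilon G+CD$. With (9), this gives

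$$\mathcal G\chi\ge\tfrac12\varepsilon^2-C'\varepsilon G-C\varepsilon H,\qquad\Gamma\chi\le C\varepsilon^2.\tag{10}$$

**Step 3: a correction for the walls.** Let $F=\Psi-\varepsilon\nabla\varphi\cdot\nabla\Psi$, which depends only on $y$. Because $\Delta\varphi=-\varphi$, the two terms $\varepsilon\nabla\varphi\cdot\nabla\Psi$ in $\mathcal GF$ cancel. What remains is

$$\mathcal GF=-G^2+\Delta\Psi-\varepsilon\Bigl[2\operatorname{tr}(\nabla^2\varphi\,\nabla^2\Psi)+\nabla\varphi\cdot\nabla\Delta\Psi-\nabla U\cdot(\nabla^2\varphi\,\nabla\Psi+\nabla^2\Psi\,\nabla\varphi)\Bigr].$$

Using (9) and $|\nabla U|\le C\sqrt H$, we obtain

$$\mathcal GF\le-G^2+C\varepsilon H,\qquad\Gamma F\le CH.\tag{11}$$

**Step 4: conclusion.** Set $A=C'^2+1$ and $\rho=\chi-AF$. We have $C'\varepsilon G\le\frac14\varepsilon^2+C'^2G^2$. So (10) and (11) give, for small $\varepsilon$,

$$\mathcal G\rho\ge\tfrac14\varepsilon^2+G^2-C\varepsilon H\ge\tfrac18H,\qquad\Gamma\rho\le CH.$$

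For small $\theta$, it follows that $\mathcal G\rho-\theta\Gamma\rho\ge H/16\ge\varepsilon^2/16$. This is (2).

Once $\varepsilon$ and $N$ are fixed, (3) follows from homogeneity in $w$ and the polynomial growth of $F$ and its derivatives. ∎

### B.2. Proof of Lemma 1

Write $\mathbf x=(x,z)$, $y=g(z)x$ and $\kappa=g'/g=\frac m2z/(1+z^2)$. All derivatives of $u$ grow polynomially, which gives (A1) and (A4). Since $0\le z\kappa\le m/2$, inequality (4) yields

$$\mathbf x\cdot\nabla u=(1+z\kappa)\,y\cdot\nabla U(y)+r\langle x\rangle^{r-2}|x|^2+zV'(z)\ge c\,(|u|+\langle\mathbf x\rangle^r)-C.\tag{12}$$

This implies (A2).

If $U=U^{\rm sm}$, then $U(y)=\frac12\varepsilon^3g^2|x|^2+\varepsilon\varphi(gx)$. Since $m\ge2$, the first two derivatives of $\mathbf x\mapsto gx$ are $O(\langle\mathbf x\rangle^{m/2})$, and the Hessian of $g^2|x|^2$ is $O(\langle\mathbf x\rangle^m)$. Thus $\|\nabla^2u\|\le C\langle\mathbf x\rangle^m$, and (A1) holds with $\ell=m$. The statement about $U^{\rm pol}$ is clear from (5).

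For (LSI) we combine a Lyapunov bound with the Sobolev inequality, in the spirit of [7]. Let $f\in C_c^\infty$ with $\int f^2d\pi=1$, and put $\mathcal E=\int|\nabla f|^2d\pi$. Integration by parts gives

$$\int(\mathbf x\cdot\nabla u-6)f^2d\pi=2\int f\,\mathbf x\cdot\nabla f\,d\pi.$$

By (12) and Young's inequality,

$$\int(|u|+\langle\mathbf x\rangle^2)f^2d\pi\le C(1+\mathcal E).\tag{13}$$

Identify $\pi$ with its density, and put $\varrho=f^2\pi$. Choose $j$ with $|\nabla u|\le C\langle\mathbf x\rangle^j$. The function $f_*=f\sqrt\pi\,\langle\mathbf x\rangle^{-j}$ satisfies $\int|\nabla f_*|^2d\mathbf x\le C(1+\mathcal E)$. Jensen's inequality and the Sobolev inequality in $\mathbb R^6$ give

$$\int\varrho\log\bigl(\varrho^{1/2}\langle\mathbf x\rangle^{-3j}\bigr)d\mathbf x\le\log\int|f_*|^3d\mathbf x\le C(1+\mathcal E).$$

Together with (13), this proves the defective inequality $\int f^2\log f^2d\pi\le C(1+\mathcal E)$.

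By [2], $\pi$ satisfies a Poincaré inequality if some $C^2$ function $\Phi\ge1$ satisfies $\Delta\Phi-\nabla u\cdot\nabla\Phi\le-c\Phi$ outside a ball. By (12), $\Phi=\langle\mathbf x\rangle^2$ has this property. A defective logarithmic Sobolev inequality and a Poincaré inequality together imply (LSI) [3, Proposition 5.1.3]. ∎

## Appendix C. Detailed Proofs of the Three Estimates

### C.1. Rescaled coordinates

Put

$$\zeta=\partial_zu=\kappa\,y\cdot\nabla U(y)+V'(z),\qquad\mathsf a=\bigl(g''/g-\kappa\zeta-r\langle y/g\rangle^{r-2}\bigr)y,$$

and regard both as functions of $(y,z)$. By Itô's formula,

$$\begin{aligned}dy&=\bigl(-g^2\nabla U(y)+\mathsf a\bigr)dt+\sqrt2\,g\,dW'+\sqrt2\,\kappa y\,dB,\\ dz&=-\zeta\,dt+\sqrt2\,dB.\end{aligned}\tag{14}$$

We write $O_*(M)$ for a quantity bounded by $C\langle y\rangle^CM$, where $C$ does not depend on $R$ or $\eta$. For $|z-R|\le2$,

$$\kappa y=O_*(R^{-1}),\qquad\zeta=O_*(R^{r-1}),\qquad\mathsf a=O_*(R^{r-2}).\tag{15}$$

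The $y$-derivatives of these three functions satisfy the same bounds. Their $z$-derivatives at fixed $y$ gain a factor $R^{-1}$.

Choose $\iota\in(0,1/2]$ such that $|V'''(z)|\ge z^{2\iota-3}$ for large $z$. Only finitely many $O_*$ bounds occur below. We fix $\eta$ so small that each factor $C\langle y\rangle^C$ in them is at most $R^\iota$ when $|y|\le R^\eta$ and $R$ is large. Note that $|x|=|y|/g\le1$ on $\mathcal D_R$ for large $R$.

### C.2. Proof of Lemma 2

Fix an integer $q$ with $2q\eta>m$, and put $A=1+8/T$. Let $z_*\ge\max(2,8/T)$ be a large constant, independent of $R$.

**A reference path.** Define a continuous path $\bar z:[T/4,T]\to[z_*,R]$ in three stages. It first rests at $z_*$. It then climbs according to $\bar z'=\min(\bar z^m,AR^{r-1})$ and reaches $R$ at time $T-S$. After that it rests at $R$. The climb lasts at most $1/z_*+1/A\le T/4$, so this is possible.

During the climb, $\bar z^{r-1}\le\bar z'\le AR^{r-1}$. Hence

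$$\int_{T/4}^T\bigl(\bar z^{2r-2}+\bar z'^2\bigr)dt\le Tz_*^{2r-2}+2AR^r+\tfrac T4R^r.\tag{16}$$

By the support theorem, the event $\{|y_{T/4}|<1,\ |z_{T/4}-z_*|<1/2\}$ has positive probability, which does not depend on $R$. By the Markov property, it suffices to prove the bound for a solution started from such a point at time $T/4$.

**Change of measure.** Let $\vartheta$ be the minimum of $T$ and the first time at which $|y|\ge R^\eta$ or $|z-\bar z|\ge1$. Before $\vartheta$ we have $|\zeta|\le C_r\bar z^{r-1}+R^{1/2}$. By (16), for large $R$,

$$\int_{T/4}^\vartheta(\zeta+\bar z')^2dt\le C_3R^r,$$

where $C_3$ depends only on $r$ and $T$. By Girsanov's theorem, there is a probability measure $\mathbb Q$ under which $dz=\bar z'dt+\sqrt2\,dB^{\mathbb Q}$ up to $\vartheta$, with $(W',B^{\mathbb Q})$ a Brownian motion. Its density satisfies $\mathbb E(d\mathbb Q/d\mathbb P)^2\le e^{C_3R^r}$.

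**The solution stays in the well.** Let $f(y)=\langle y\rangle^{2q}$. Under $\mathbb Q$, and before $\vartheta$, the drift of $f(y_t)$ is

$$g^2(\Delta f-\nabla U\cdot\nabla f)+\bigl(g''/g+\kappa\bar z'-r\langle x\rangle^{r-2}\bigr)\,y\cdot\nabla f+\kappa^2\nabla^2f[y,y].$$

By (4), the first term is at most $g^2(C-cf)$. Also $0\le y\cdot\nabla f\le Cf$, $|\nabla^2f[y,y]|\le Cf$, and

$$|g''/g|+\kappa\bar z'+\kappa^2\le C\bar z^{m-1}\le Cg^2/z_*,$$

with $C$ independent of $z_*$. For $z_*$ large, the drift is therefore at most $Cg^2\le CR^m$. By Markov's inequality,

$$\mathbb Q(|y_\vartheta|\ge R^\eta)\le CR^{m-2q\eta}\longrightarrow0.$$

The event that $\sqrt2\,|B_t^{\mathbb Q}-B_{T/4}^{\mathbb Q}|<1/2$ on $[T/4,T]$ has a fixed positive $\mathbb Q$-probability. If it occurs and $|y_\vartheta|<R^\eta$, then $\vartheta=T$ and $E_R$ occurs. So $\mathbb Q(E_R)\ge c$ for large $R$. By Cauchy–Schwarz, $\mathbb P(E_R)\ge c^2e^{-C_3R^r}$. The lemma follows with $C_1=C_3+1$. ∎

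### C.3. Proof of Lemma 3

Put $\delta=n^{-60}$. We condition on $\mathcal F_{t_0}$ and assume that $(y_{t_0},z_{t_0})\in\mathcal D_R$, as is the case on $E_R$. Note that $\widetilde X_{t_0}=X_{t_0}$. Since $n\ge e^R$, every fixed power of $R$ is eventually smaller than every fixed positive power of $1/\delta$.

**Step 1: a third derivative does not vanish.** We have

$$\partial_z^2u=\kappa^2\nabla^2U(y)[y,y]+(g''/g)\,y\cdot\nabla U(y)+V''(z).$$

The vector field $\partial_z-\kappa\,x\cdot\nabla_x$ leaves $y$ fixed and has length at most $2$ on $\mathcal D_R$. The derivative of $\partial_z^2u$ along it is $V'''(z)+O_*(R^{-3})$. By the choice of $\iota$ and $\eta$, the vector $\mathbf b=\nabla\partial_z^2u(X_{t_0})$ satisfies $|\mathbf b|\ge R^{-3}$.

**Step 2: expansion on $I$.** Let $\psi_1(t)=\int_{t_0}^t\psi$ and $\psi_2(t)=\int_{t_0}^t\psi_1$. Both vanish at $t_0$ and $t_1$, because $\psi$ is orthogonal to the affine functions. Also $|\psi_1|\le\sqrt\delta$. Put $W^\circ=(W+\widetilde W)/2$.

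Outside an event of probability at most $\delta$,

$$\sup_{t\in I}|W_t-W_{t_0}|\le\delta^{0.45},\qquad|\xi|\le\delta^{-0.05}.$$

The derivatives of $u$ up to order four are bounded by $R^C$ on the unit ball around $X_{t_0}$. So $X$ and $\widetilde X$ stay within $C\delta^{0.45}$ of $X_{t_0}$ on $I$. With $\mathbf e_6$ the sixth coordinate vector, the integral equations give

$$\begin{aligned}\mathbf d_t&:=X_t-\widetilde X_t=2\sqrt2\,\xi\psi_1(t)\,\mathbf e_6+O(R^C\delta^{1.45}),\\ \mathbf m_t&:=\tfrac12(X_t+\widetilde X_t)-X_{t_0}=\sqrt2\,(W_t^\circ-W_{t_0}^\circ)+O(R^C\delta).\end{aligned}$$

A second-order Taylor expansion at $X_{t_0}$ yields

$$\partial_zu(X_t)-\partial_zu(\widetilde X_t)=\nabla\partial_zu(X_{t_0})\cdot\mathbf d_t+\nabla^2\partial_zu(X_{t_0})[\mathbf m_t,\mathbf d_t]+O(R^C\delta^{1.35}).$$

We integrate over $I$. Using $\int_I\psi_1=0$ and integrating by parts, we obtain

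$$z_{t_1}-\tilde z_{t_1}=4\xi\,\mathbf b\cdot\mathbf Z+O(R^C\delta^{2.35}),\qquad\mathbf Z=\int_I\psi_2\,dW^\circ.\tag{17}$$

**Step 3: the leading term is not small.** In this step, norms and inner products of functions are those of $L^2(I)$. The coordinates of $\mathbf Z$ are independent centred Gaussians, independent of $\mathcal F_{t_0}$. The first five have standard deviation $\|\psi_2\|$. The sixth has standard deviation $\|\psi_\perp\|\le\|\psi_2\|$, where

$$\psi_\perp=\psi_2-(\psi_2,\psi)\,\psi=\psi_2+\|\psi_1\|^2\psi.$$

Integration by parts gives

$$\bigl(\psi_\perp,(t-t_0)\psi_1\bigr)=-\tfrac12\bigl(\|\psi_2\|^2+\|\psi_1\|^4\bigr).$$

By Cauchy–Schwarz, $\|\psi_\perp\|\ge\|\psi_1\|^3/(2\delta)$.

The $L^2$ Markov inequality [13] states that $\|P'\|\le Cj^2\delta^{-1}\|P\|$ for polynomials $P$ of degree at most $j$ on $I$. Applied to $\psi_1$, it gives $\|\psi_1\|\ge c\delta/n^2$. Hence $\|\psi_\perp\|\ge c\delta^2n^{-6}=c\delta^{2.1}$, and $\mathbf b\cdot\mathbf Z$ has standard deviation at least $cR^{-3}\delta^{2.1}$.

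Outside an event of probability $C\delta^{0.1}=Cn^{-6}$, both $|\xi|$ and $|\mathbf b\cdot\mathbf Z|$ exceed $\delta^{0.1}$ times the corresponding standard deviation. Then (17) gives

$$|z_{t_1}-\tilde z_{t_1}|\ge cR^{-3}\delta^{2.3}-R^C\delta^{2.35}\ge\delta^3=n^{-180}.$$

The exceptional events have total probability at most $\delta+Cn^{-6}\le1/n$. ∎

### C.4. Proof of Lemma 4

We bound a negative moment of the separation, a device that goes back to Baxendale and Stroock [5]. A tilde marks quantities evaluated along $\widetilde X$. Set

$$v=y-\tilde y,\qquad s=\frac{\kappa(R)}\varepsilon(z-\tilde z),\qquad w=(v,s).$$

Since $\kappa(R)\ge1/(2R)$ and $\varepsilon\le1/2$, we have $|z-\tilde z|\le R|w|$.

We work on the $\mathcal F_{t_1}$-measurable event where $(y_{t_1},z_{t_1})\in\mathcal D_R$ and $|z_{t_1}-\tilde z_{t_1}|\ge\delta_1$. Distinct solutions with the same additive noise never meet, because the drift is locally Lipschitz. Thus $w_t\ne0$ for all $t\ge t_1$. Let $\vartheta$ be the first exit time of $(y,z)$ from $\mathcal D_R$ after $t_1$.

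**Step 1: linearization.** Suppose that $t<\vartheta$ and $|w|\le R^{-2}$. Then $|z-\tilde z|\le1/R$ and $\log(g/\tilde g)=\varepsilon s(1+O(1/R))$. Hence

$$g-\tilde g=g\,\bigl(\varepsilon s+O(|w|/R)\bigr),\qquad g^2-\tilde g^2=g^2\bigl(2\varepsilon s+O(|w|/R)\bigr).$$

Moreover, $\nabla U(y)-\nabla U(\tilde y)=\nabla^2U(y)v+O_*(|w|^2)$. The derivative bounds following (15) give

$$\kappa y-\tilde\kappa\tilde y=O_*(|w|/R),\qquad\zeta-\tilde\zeta=O_*(R^{r-1}|w|),\qquad\mathsf a-\tilde{\mathsf a}=O_*(R^{r-2}|w|).$$

Since $m\ge r$, we have $R^{r-2}\le g^2/R$ for large $R$. Substituting into (14), we find

$$\begin{aligned}dy&=g^2\bigl[-\nabla U+O_*(1/R)\bigr]dt+\sqrt2\,g\,\bigl[dW'+O_*(1/R)\,dB\bigr],\\ dv&=g^2\bigl[-\nabla^2U\,v-2\varepsilon s\nabla U+O_*(|w|/R)\bigr]dt\\ &\qquad+\sqrt2\,g\,\bigl[(\varepsilon s+O(|w|/R))\,dW'+O_*(|w|/R)\,dB\bigr],\\ ds&=g^2\,O_*(|w|/R)\,dt.\end{aligned}$$

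Without the error terms, this system has generator $g^2\mathcal G$. By Itô's formula and (3), the process $\rho(y_t,w_t)$ has drift $g^2\mathsf b$ and quadratic variation rate $2g^2\mathsf q$, where

$$\mathsf b=\mathcal G\rho+O_*(1/R),\qquad\mathsf q=\Gamma\rho+O_*(1/R).$$

By (2), (3) and the choice of $\eta$, for large $R$,

$$\mathsf b-\theta\mathsf q\ge c_0,\qquad0\le\mathsf q\le R.\tag{18}$$

**Step 2: a negative moment.** Let $\bar\rho_t=\rho(y_t,w_t)+2R$. By (3), up to time $\vartheta$,

$$\log|w_t|+R\le\bar\rho_t\le\log|w_t|+3R.\tag{19}$$

In particular, $\bar\rho_t\le0$ implies $|w_t|\le e^{-R}\le R^{-2}$, so that (18) applies.

Fix a nonincreasing $C^2$ function $f$ with $f(\sigma)=e^{-\theta\sigma}$ for $\sigma\le-1$ and $f(\sigma)=0$ for $\sigma\ge0$. Before $\vartheta$, we bound the drift of $f(\bar\rho_t)$ in three cases.

- If $\bar\rho_t\le-1$, it equals $-\theta g^2(\mathsf b-\theta\mathsf q)f\le-\theta c_0g^2f$.
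- If $-1<\bar\rho_t<0$, it equals $g^2(f'\mathsf b+f''\mathsf q)\le Cg^2R$, because $f'\le0\le\mathsf b$.
- If $\bar\rho_t\ge0$, it vanishes.

On $\mathcal D_R$ we have $\frac12\omega^2R^m\le g^2\le2\omega^2R^m$. With $\mu=\frac12\theta c_0\omega^2R^m$, the drift is therefore at most $-\mu(f-CR)$ in all three cases. It follows that

$$e^{\mu(t\wedge\vartheta-t_1)}\bigl(f(\bar\rho_{t\wedge\vartheta})-CR\bigr),\qquad t\in[t_1,T],$$

is a local supermartingale bounded from below. Since $f\ge0$ and $T-t_1\ge S/2$,

$$\mathbb E\bigl[f(\bar\rho_T)\mathbf 1_{\{\vartheta>T\}}\,\big|\,\mathcal F_{t_1}\bigr]\le e^{-\mu S/2}f(\bar\rho_{t_1})+CR.$$

We have $e^{-\theta\sigma}-e^\theta\le f(\sigma)\le e^\theta e^{-\theta\sigma}$ for all $\sigma$. Using (19) and $\theta\le1$, we obtain for large $R$

$$\mathbb E\bigl[|w_T|^{-\theta}\mathbf 1_{\{\vartheta>T\}}\,\big|\,\mathcal F_{t_1}\bigr]\le e^{4R}\bigl(1+e^{-\mu S/2}|w_{t_1}|^{-\theta}\bigr).\tag{20}$$

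**Step 3: conclusion.** On the event in the lemma, $\vartheta>T$ and $|w_{t_1}|\ge\delta_1/R$. Also $|v|\le|g-\tilde g||x|+\tilde g|x-\tilde x|$, so on that event

$$|w_T|\le CR^{m/2}\delta_2\le R^m\delta_2.$$

Finally, $\mu S/2=c_1\omega^2R^{m+2-r}$ and $R^{m+1}\le e^R$ for large $R$. Markov's inequality applied to (20) gives the claim. ∎
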